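\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathrm{Y}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sg}[1]{^{\langle #1\rangle}}
\newcommand{\step}[2]{\smallskip\noindent\textbf{Step #1:} \emph{#2}}

\begin{document}

\title[Boundary feedback and blow-up for the KdV-Burgers-Huxley equation]{Nonlinear boundary feedback for the generalized Korteweg-de Vries-Burgers-Huxley equation: Critical Exponents, Boundedness and Blow-up}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study $H^1$ solutions of
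$$u_t=\nu u_{xx}-\mu u_{xxx}-\alpha u^\delta u_x+\beta u(1-u^\delta)(u^\delta-\gamma),\quad x\in(0,1),$$
with $\mu,\beta>0$ and $\delta\in\mathbb N$, under the conditions $u(0)=0$, $u_x(1)=-g_1(u(1))$, $u_{xx}(1)=g_2(u(1))$. The feedback laws $g_1,g_2$ behave at infinity like $a|s|^{q-1}s$ and $b|s|^{r-1}s$. We ask which laws can overcome the Huxley absorption, and find the critical exponents $q_c=1+2\delta/3$ and $r_c=1+4\delta/3$. When one of $1,q/q_c,r/r_c$ is strictly the largest, we decide whether all solutions are global and bounded or some solution blows up, except in the family $r=2q-1>r_c$, $a<0<b$. In that family, blow-up occurs if $b/a^2$ is at most an explicit quotient of Gamma functions, and is impossible if $b/a^2\ge 3q/4$. For $q=3$ and $\delta\in\{1,2\}$ the exact threshold is $1/2$. In particular, there are polynomial laws for which the $L^2$-norm obeys an exponential decay estimate and yet a solution blows up in finite time. The main tool is a fractional equation for $u(1,t)$, which has a maximum principle although the PDE has none.
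\end{abstract}

\maketitle

\section{Introduction}

\subsection{The model}
The generalized Korteweg-de Vries-Burgers-Huxley equation
\begin{equation}\label{pde}
u_t=\nu u_{xx}-\mu u_{xxx}-\alpha u^\delta u_x+\beta u(1-u^\delta)(u^\delta-\gamma),\quad x\in(0,1),\ t>0,
\end{equation}
combines diffusion, dispersion, convection and a bistable reaction. Throughout, $\mu,\beta>0$ and $\nu,\alpha,\gamma\in\R$. We take $\delta\in\mathbb N$, so that $u^\delta$ is defined when $u$ changes sign. For large $|u|$, the reaction acts as the absorption $-\beta u^{2\delta+1}$.

\subsection{The boundary control}
We close the loop by
\begin{equation}\label{bc}
u(0,t)=0,\qquad u_x(1,t)=-g_1(u(1,t)),\qquad u_{xx}(1,t)=g_2(u(1,t)).
\end{equation}
Laws of this form were introduced for the KdV-Burgers equation by Liu and Krsti\'c \cite{LK} and by Balogh and Krsti\'c \cite{BK}. Mohan and Singh \cite{MS} applied them to \eqref{pde}. One of their laws is
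\begin{equation}\label{MSlaw}
g_1(s)=\frac1\nu\Big(\eta+\frac{\alpha^2s^{2\delta}}{\eta(\delta+2)^2}\Big)s,\qquad s\,g_2(s)=\theta g_1(s)^2,
\end{equation}
with $\eta>0$ and $\theta=\delta$. They treat two-component cubic-quintic laws for $\delta=1,2$, and the linear law $g_1(s)=g_2(s)=s$ for general $\delta$ under a lower bound on $\nu$. The design is guided by the energy inequality
\begin{equation}\label{energy}
\frac12\frac{d}{dt}\|u\|^2+\nu\|u_x\|^2\le\frac\beta4(1-\gamma)^2\|u\|^2-\nu yg_1(y)-\mu\Big(yg_2(y)-\frac{g_1(y)^2}{2}\Big)-\frac{\alpha y^{\delta+2}}{\delta+2},
\end{equation}
where $y=u(1,t)$ and $\|\cdot\|$ is the norm of $L^2(0,1)$. Their existence proof also uses a monotonicity condition that couples $g_1$ and $g_2$.

This leaves a basic question: \emph{for which pairs $(g_1,g_2)$ does the closed loop have only global solutions, and does a good sign in \eqref{energy} suffice?} We study it for $g_1,g_2\in C^2(\R)$ with $g_1(0)=g_2(0)=0$ and
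\begin{equation}\label{H}
g_1'(s)=aq|s|^{q-1}+O(|s|^{q-1-\eps_0}),\qquad g_2(s)=b|s|^{r-1}s+O(|s|^{r-\eps_0})\quad\text{as }|s|\to\infty.
\end{equation}
Here $q,r\ge1$ and $0<\eps_0<1$. We require $a\ne0$ if $q>1$, and $b\neq0$ if $r>1$. These assumptions are in force throughout the paper.

For the heat equation with absorption $u^{2\delta+1}$ and boundary influx $u^q$, the corresponding balance is classical and the critical exponent is $\delta+1$; see Chipot, Fila and Quittner \cite{CFQ} and Rodr\'iguez-Bernal and Tajdine \cite{RT}. For the KdV equation, local well-posedness is known for linear conditions of the form \eqref{bc}, without any dissipativity assumption \cite{KRZ,CSZ}. Pokhozhaev \cite{P} used test functions to prove blow-up in some KdV boundary value problems. For Schr\"odinger equations with a nonlinearity at a boundary or at a point, see \cite{KO,AT,HL}. We know of no earlier determination of the balance between absorption and nonlinear boundary conditions for a third order equation.

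\subsection{Difficulties, approaches and novelties}
Dispersion and absorption balance at amplitude $A$ on the length scale $A^{-2\delta/3}$. On that scale $u_x\sim A^{q_c}$ and $u_{xx}\sim A^{r_c}$, where
$$q_c=1+\frac{2\delta}3,\qquad r_c=1+\frac{4\delta}3=2q_c-1.$$
We say that $(q,r)$ lies in region (I), (II) or (III) if the strictly largest of the three numbers is $1$, $q/q_c$ or $r/r_c$, respectively. We also set
\begin{equation}\label{thetastar}
\theta_*(q)=\frac{\Gamma(\sigma)\,\Gamma(\sigma+\frac23)}{4\,\Gamma(\sigma+\frac13)^2},\qquad \sigma=\frac1{3(q-1)}.
\end{equation}
The digamma function is concave, so $\theta_*$ is increasing. Moreover $\theta_*(3)=\frac12$, and $\theta_*(q)/q$ has a positive limit as $q\to\infty$. Theorems \ref{bounded} and \ref{blowup} give the following table for $H^1$ solutions.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l|l}
Region & All solutions global and bounded & Some solution blows up\\ \hline
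(I) & always & never\\
(II) & $a>0$ & $a<0$\\
(III), $r<2q-1$ & $a>0$ and $b>0$ & $a<0$ or $b<0$\\
(III), $r>2q-1$ & $b>0$ & $b<0$\\
(III), $r=2q-1$ & $a,b>0$; or $b\ge\frac34qa^2$ & $b<0$; or $a<0$, $b\le\theta_*(q)a^2$
\end{tabular}
\end{center}

The table does not depend on $\nu,\mu,\alpha,\beta,\gamma$. It has three consequences.
\begin{itemize}
\item A good sign in \eqref{energy} is not necessary. For instance, \eqref{MSlaw} gives global bounded solutions for every $\delta\in\mathbb N$ and every $\theta>0$, provided $\nu,\alpha,\eta>0$ (Corollary \ref{stab}).
\item A good sign is not sufficient. Some polynomial laws with $sg_2(s)=\delta g_1(s)^2$ and decreasing $g_1$ give exponential $L^2$-decay up to a finite blow-up time (Corollary \ref{diss}).
\item For $(q,r)=(3,5)$ and $\delta\in\{1,2\}$, the setting of \cite{MS}, the answer is complete once Theorem \ref{cubic} is added. All solutions are global if and only if $a,b>0$ or $b>a^2/2$ (Corollary \ref{sharp}).
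\end{itemize}
We do not classify the ties between the three regions. Outside the cubic case just mentioned, we also leave open the window $a<0$, $\theta_*(q)<b/a^2<3q/4$ in the last row.

The difficulty is that \eqref{pde} has no comparison principle, and that for general laws no energy is monotone. After a normalization, the boundary value satisfies
\begin{equation}\label{lienard}
D^{2/3}y+D^{1/3}G_1(y)+G_2(y)=F.
\end{equation}
Here $D^\vartheta$ is a fractional time derivative, $G_j$ is a modification of $g_j$, and $F$ is generated in the interior. Fractional integrals are a known tool for Airy boundary problems \cite{CK}, and the reduction to a Volterra equation for a trace is used in \cite{AT}. Our first observation is that $D^\vartheta z\ge0$ at a running maximum of $z$, so the left side of \eqref{lienard} obeys a maximum principle. The second, Proposition \ref{key}, is that $F$ is of lower order in terms of the boundary values alone, however large $\delta$ is. Its proof uses Kato's weighted identities \cite{K} with two weights, one of which is adapted to Hardy's inequality. Blow-up solutions are then built near self-similar solutions of the leading part of \eqref{lienard}. A fixed point argument replaces the analysis of their stability.

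\subsection{Organization of the paper}
Section \ref{s2} contains the local theory and the estimates for \eqref{lienard}. Section \ref{s3} proves boundedness and stabilization, and Section \ref{s4} constructs blow-up solutions. Appendix \ref{app} collects some elementary inequalities.

\section{Well-posedness and Boundary Estimates}\label{s2}

We write $(\cdot,\cdot)$ for the inner product of $L^2(0,1)$, and $s\sg{p}=|s|^{p-1}s$. Let
$$\Y=\{w\in H^1(0,1):w(0)=0\},\qquad \mathcal Z_T=C([0,T];\Y)\cap L^2(0,T;H^2(0,1)).$$
Put $\kappa=\nu/(3\mu)$ and $u(x,t)=e^{\kappa(x-1)}v(x,\mu t)$. Then \eqref{pde}--\eqref{bc} becomes
\begin{gather}
v_t+v_{xxx}=f,\quad v(0,t)=0,\quad v_x(1,t)=y_1,\quad v_{xx}(1,t)=y_2,\quad v(\cdot,0)=v_0,\label{lin}\\
f=-\mathsf c(x,v)v_x-\mathsf h(x,v),\quad y=v(1,\cdot),\quad y_1=-G_1(y),\quad y_2=G_2(y)-k,\label{nl}
\end{gather}
with $k=0$. We allow a bounded input $k(t)$, which is needed in Section \ref{s4}. With $\omega=e^{\delta\kappa(x-1)}$,
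\begin{gather*}
\mathsf c=\tfrac\alpha\mu\omega v^\delta-3\kappa^2,\qquad \mathsf h=\tfrac\beta\mu\omega^2v^{2\delta+1}+\tfrac{\alpha\kappa-\beta(1+\gamma)}\mu\omega v^{\delta+1}+\big(\tfrac{\beta\gamma}\mu-2\kappa^3\big)v,\\
G_1(s)=g_1(s)+\kappa s,\qquad G_2(s)=g_2(s)+2\kappa g_1(s)+\kappa^2s.
\end{gather*}
In particular, for some $c,C>0$,
\begin{equation}\label{struct}
|\mathsf c|\le C(1+|v|^\delta),\quad |\mathsf h|+|\mathsf h_x|\le C(1+v^{2\delta})|v|,\quad \mathsf h_v\ge cv^{2\delta}-C,\quad v\mathsf h\ge cv^{2\delta+2}-Cv^2.
\end{equation}
After decreasing $\eps_0$, the function $G_1$ satisfies \eqref{H} with the same $a,q$ if $q>1$, and $G_2$ does so with the same $b,r$ if $r>q$. If $q=1$, we use only that $G_1'$ is bounded. If $r\le q$, we use only $|G_2(s)|\le C(1+|s|^q)$, and we replace $r$ by $q$; this does not change the region.

A \emph{solution} of \eqref{lin} is a function $v\in\mathcal Z_T$ with $v(\cdot,0)=v_0$, $v_x(1,\cdot)=y_1$ a.e., and
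\begin{equation}\label{weak}
\frac d{dt}(v,w)-(v_{xx},w_x)+y_2w(1)=(f,w)\quad\text{for all }w\in\Y.
\end{equation}
This also defines solutions of \eqref{pde}--\eqref{bc}. They satisfy \eqref{energy}, and they include the strong solutions considered in \cite{MS}.

Let $\phi>0$ be smooth with $\phi(1)=1$. Taking $w=\phi v$ gives
\begin{equation}\label{K0}
\frac d{dt}\int\phi v^2+\int(3\phi'v_x^2-\phi'''v^2)\le2(f,\phi v)+y_1^2-2yy_2+2\phi'(1)yy_1-\phi''(1)y^2.
\end{equation}
If $v$ is continuous into $H^3$ and $C^1$ into $H^1$, multiplication by $-2(\phi v_x)_x$ gives
\begin{align}\label{K1}
\frac d{dt}\int\phi v_x^2+\int(3\phi'v_{xx}^2-\phi'''v_x^2)\le{}&-2(f,(\phi v_x)_x)+2y_1\dot y+y_2^2+2\phi'(1)y_1y_2\nonumber\\
&-\phi''(1)y_1^2+(\phi''+\phi'^2/\phi)(0)\,v_x(0)^2.
\end{align}

\subsection{Existence and uniqueness}

\begin{theorem}\label{local}
For $v_0\in\Y$ and bounded $k$, the problem \eqref{lin}--\eqref{nl} has a unique maximal solution, defined on $[0,T_{\max})$. If $T_{\max}<\infty$, then $\|v(t)\|_{H^1}$ is unbounded. On compact subintervals, the solution depends continuously on $(v_0,k)\in\Y\times L^\infty$.
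\end{theorem}

\begin{proof}
\step{1}{The linear problem.} We claim that \eqref{lin} has a unique solution for $T=1$, and that
\begin{equation}\label{linest}
\|v\|_{\mathcal Z_1}+\|y\|_{H^{2/5}}\le C\big(\|v_0\|_{H^1}+\|f\|_{L^2L^2}+\|y_1\|_{H^{1/3}}+\|y_2\|_{L^2}\big).
\end{equation}
Uniqueness follows from \eqref{K0}. Let $y_1=y_2=0$. The operator $-\partial_x^3$ with these boundary conditions generates a contraction semigroup on $L^2$, which gives regular solutions for a dense set of data. Then \eqref{K1} with $\phi=e^{x-1}$ gives the bound in $\mathcal Z_1$.

Now let $v_0=0$, $f=0$ and $y_1,y_2\in C_c^\infty(0,1)$. By \cite[Proposition 2.4]{KRZ} with $s=1$, the solution of $v_t+v_x+v_{xxx}=0$ with these data satisfies $\|v\|_{\mathcal Z_1}\le C(\|y_1\|_{H^{1/3}}+\|y_2\|_{L^2})$. The extra term $v_x$ is removed by the previous case, and density gives the general case. Finally,
$$v\in L^2H^2\cap H^1H^{-1}\subset H^{2/5}(0,1;H^{4/5}(0,1)),$$
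which bounds $y$.

\step{2}{Contraction.} Multiply the right sides in \eqref{nl} by $\mathbf 1_{(0,T)}$, and work with the norm on the left of \eqref{linest}. The maps $v\mapsto f$ and $v\mapsto G_2(y)$ are Lipschitz on bounded sets into $L^\infty L^2$ and $L^\infty$, so they gain a factor $T^{1/2}$. The map $y\mapsto G_1(y)$ is Lipschitz on bounded sets of $H^{2/5}\cap L^\infty$, and $\|\mathbf 1_{(0,T)}z\|_{H^{1/3}}\le CT^{1/15}\|z\|_{H^{2/5}}$. Hence we have a contraction for a time $T$ depending only on $\|v_0\|_{H^1}$ and $\|k\|_\infty$. All assertions follow.
\end{proof}

\subsection{The equation for the boundary value}
Functions of time are extended by zero before the initial time. For $0<\vartheta<1$ and $\Lambda\ge0$, let $d_\vartheta=\vartheta/\Gamma(1-\vartheta)$ and
\begin{gather*}
I^\vartheta z(t)=\frac1{\Gamma(\vartheta)}\int_0^\infty z(t-h)h^{\vartheta-1}dh,\\
D_\Lambda^\vartheta z(t)=\Lambda^{3\vartheta}z(t)+d_\vartheta\int_0^\infty\big(z(t)-z(t-h)\big)e^{-\Lambda^3h}h^{-1-\vartheta}dh.
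\end{gather*}
The Laplace symbol of $D^\vartheta_\Lambda$ is $(s+\Lambda^3)^\vartheta$, and $D^\vartheta=D_0^\vartheta$ inverts $I^\vartheta$; see \cite{SKM}. We set $I^0=D^0=\mathrm{Id}$. The operator $D_\Lambda^\vartheta-D^\vartheta$ is the convolution with a positive kernel of mass $\Lambda^{3\vartheta}$.

\begin{lemma}\label{trace}
Let $v$ solve \eqref{lin}--\eqref{nl} on $[0,T]$. Then, in the sense of distributions,
\begin{equation}\label{tr}
D_\Lambda^{2/3}y+D_\Lambda^{1/3}G_1(y)+y_2=F_\Lambda .
\end{equation}
There are absolute constants $c_0,C>0$ such that, for $\Lambda\ge1$,
\begin{equation}\label{Fest}
|F_\Lambda(t)|\le Ct^{-5/6}\|v_0\|+C\Lambda^{-1/2}\sup_{[0,t]}\big\|e^{c_0\Lambda(x-1)}(|f|+\Lambda^3|v|)\big\|.
\end{equation}
The function $F=F_0$ is integrable and locally $C^{1/6}$ on $(0,T]$, and
\begin{equation}\label{volt}
y+I^{1/3}G_1(y)=I^{2/3}(F-y_2).
\end{equation}
If $v_0=0$, then $\|F\|_{C^{1/6}[0,T]}$ is bounded in terms of $T$ and $\sup_{[0,T]}\|v\|_{H^1}$. Finally, $y\in C^{2/3}_{\rm loc}(0,T]$. If $k=0$, then $y\in C^{5/6}_{\rm loc}(0,T]$ and \eqref{tr} holds pointwise.
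\end{lemma}

\begin{proof}
Let $\chi$ be smooth, with $\chi=0$ near $0$ and $\chi=1$ on $[\frac12,1]$. By causality we may cut $v$ off in time and take Laplace transforms. Insert $w=\chi e^{\rho(x-1)}$, $\rho=(s+\Lambda^3)^{1/3}$, in \eqref{weak}. This gives
$$\rho^2\hat y-\rho\hat y_1+\hat y_2=(v_0+\hat f+\Lambda^3\hat v,w)+\big(\hat v,[\partial_x^3,\chi]e^{\rho(x-1)}\big).$$
For $\xi=1-x>0$, the function $e^{-\xi s^{1/3}}$ is the Laplace transform of the stable density
$$K(\xi,t)=t^{-1}\Phi(\xi t^{-1/3}),\qquad \Phi(z)=3^{-1/3}z\,\mathrm{Ai}(3^{-1/3}z).$$
With $K_1=e^{-\Lambda^3t}\chi K$ and $K_2=e^{-\Lambda^3t}[\partial_x^3,\chi]K$, we obtain \eqref{tr}, where
\begin{equation}\label{Fform}
F_\Lambda(t)=(K_1(t),v_0)+\int_0^t\Big\{\big(K_1(t-s),(f+\Lambda^3v)(s)\big)+\big(K_2(t-s),v(s)\big)\Big\}ds.
\end{equation}
We have $|z^j\Phi^{(j)}(z)|\le C_je^{-cz^{3/2}}$, and $\xi\ge\frac12$ on the support of $K_2$. Therefore
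$$|K_1|+|K_2|\le Ct^{-1}\exp(-\Lambda^3t-c\xi^{3/2}t^{-1/2}).$$
By Young's inequality, $\frac12(\Lambda^3t+c\xi^{3/2}t^{-1/2})\ge c_0\Lambda\xi$. Hence $\|e^{c_0\Lambda\xi}K_i(t)\|\le Ct^{-5/6}e^{-\Lambda^3t/2}$, which proves \eqref{Fest}.

For $\Lambda=0$ we also have $\|\partial_tK_i(t)\|\le Ct^{-11/6}$. As $f\in L^\infty L^2$, the statements on $F$ follow. Applying $I^{2/3}$ to \eqref{tr} gives \eqref{volt}. Lemma \ref{frac} applied to \eqref{volt} gives first $y\in C^{1/3}_{\rm loc}$ and then $y\in C^{2/3}_{\rm loc}$. If $k=0$, then $F-y_2\in C^{1/6}_{\rm loc}$, and one more application gives $y\in C^{5/6}_{\rm loc}$.
\end{proof}

\subsection{Weighted estimates}
For $\lambda\ge1$, define
\begin{gather*}
A=\lambda^{3/(2\delta)},\qquad \phi=e^{\lambda(x-1)},\\
\E=\int\phi(v_x^2+\lambda^2v^2),\qquad \D=\int\phi\big(\lambda v_{xx}^2+v^{2\delta}(v_x^2+\lambda^2v^2)\big).
\end{gather*}
Thus $\lambda A=A^{q_c}$ and $\lambda^2A=A^{r_c}$. In this subsection $v$ solves \eqref{lin}--\eqref{nl} on $[0,T]$, and constants are independent of $\lambda$, $M$, $T$, $v_0$ and $k$.

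\begin{lemma}\label{expw}
There are $\lambda_0,L\ge1$ with the following properties. Let $\lambda\ge\lambda_0$, $A\ge\|v_0\|_{H^1}$, $M\ge1$, and $|y|\le M$ on $[0,T]$. Then
\begin{equation}\label{E1}
\sup_{[0,T]}\E\le C\Big\{\lambda A^2+\lambda^{-3}\|y_2\|_\infty^2+M^{q+1}\big(1+(M/A)^{2\delta}\big)\Big\}.
\end{equation}
If $\E\le B\lambda A^2$ on $[0,T]$, then
\begin{equation}\label{E2}
|F_{L\lambda}(t)|\le Ct^{-5/6}\|v_0\|+C_B\lambda^2\Big\{\lambda^{-1/2}A+\sup_{[0,T]}\Big(\lambda\int\phi v^2\Big)^{1/2}\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
\step{1}{Validity of \eqref{K1}.} Let $\mathcal G(s)=\int_0^sG_1$. Mollify $v$ in time at scale $h$. The mollification $v^h$ is smooth with values in $H^3$, so it satisfies \eqref{K1} with mollified data. Since $y\in C^{2/3}_{\rm loc}$, we have $\dot y^h=O(h^{-1/3})$ and $y_1^h+G_1(y^h)=O(h^{2/3})$ locally. Thus \eqref{K1} holds for $v$ in distributions, with $y_1\dot y$ read as $-\frac d{dt}\mathcal G(y)$.

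\step{2}{Proof of \eqref{E1}.} Add $\lambda^2$ times \eqref{K0} to \eqref{K1}. By \eqref{struct}, the convection contributes at most
$$C\Big(\int\phi(1+v^{2\delta})v_x^2\Big)^{1/2}\Big(\int\phi(v_{xx}^2+\lambda^2v_x^2+\lambda^4v^2)\Big)^{1/2}\le C\lambda^{-1/2}(\D+\lambda^3\E).$$
After an integration by parts, the reaction contributes
$$2y_1\mathsf h(1,y)-2\int\phi\big(\lambda^2v\mathsf h+\mathsf h_vv_x^2+\mathsf h_xv_x\big),$$
and $|\mathsf h_xv_x|\le C\lambda^{-1}(1+v^{2\delta})(v_x^2+\lambda^2v^2)$. For large $\lambda$ we therefore get
$$\frac d{dt}(\E+2\mathcal G(y))+c\D\le C\Big\{\lambda^3\E+\lambda^2\max_x\phi(v_x^2+\lambda^2v^2)+y_2^2+|y_1\mathsf h(1,y)|\Big\}.$$
Lemma \ref{interp} now yields
$$\Big(\frac d{dt}+\lambda^3\Big)(\E+2\mathcal G(y))\le C\big\{\lambda^4A^2+y_2^2+M^{q+1+2\delta}+\lambda^3M^{q+1}\big\}.$$
Since $\E(0)\le2\lambda A^2$, $|\mathcal G(y)|\le CM^{q+1}$ and $\lambda^3=A^{2\delta}$, this gives \eqref{E1}.

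\step{3}{Proof of \eqref{E2}.} Choose $L\ge1$ with $c_0L\ge\delta+\frac12$. Lemma \ref{interp} gives $\phi v^2\le C_BA^2$. Hence
$$\phi^{\delta+1/2}(|f|+\lambda^3|v|)\le C_B\phi^{1/2}\big(\lambda^{3/2}|v_x|+\lambda^3|v|\big).$$
Insert this in \eqref{Fest}.
\end{proof}

Taking $\lambda$ fixed in \eqref{E1}, we obtain a continuation criterion:
\begin{equation}\label{crit}
\text{if $y$ is bounded on $[0,T_{\max})$, then $T_{\max}=\infty$ and $\sup_{t\ge0}\|v(t)\|_{H^1}<\infty$.}
\end{equation}
From now on $\eps>0$ denotes a small exponent that may decrease from line to line. It depends only on $\delta,q,r,\eps_0$ and the exponent $m$ below.

\begin{proposition}\label{key}
Let $m>r_c\max\{1,q/q_c\}$ and $B\ge1$. There is $M_0$ such that, if $M\ge M_0+\|v_0\|_{H^1}$ and
$$|y|\le M,\qquad |y_2|\le BM^m\quad\text{on }[0,T],$$
then $|F(t)|\le C_B\big(M^{m-\eps}+t^{-5/6}\|v_0\|\big)$ on $(0,T]$.
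\end{proposition}

\begin{proof}
Choose $\lambda$ so that $\lambda^2A=M^m$. The assumption on $m$ gives
\begin{equation}\label{small}
M\le AM^{-\eps},\qquad M^q\le\lambda AM^{-\eps}.
\end{equation}
By \eqref{E1}, $\E\le C_B\lambda A^2$. We shall show that the last term in \eqref{E2} is much smaller than $A$.

Let $N\ge1$ be a constant to be chosen, and put
$$\ell=(1-x+\lambda^{-1})^{-1},\qquad \psi=e^{N(x-1)}(\ell/\lambda)^{3/2}.$$
Then $\ell'=\ell^2$, and so
$$\psi'=(N+\tfrac32\ell)\psi,\qquad (\psi\ell^2)'\ge\tfrac72\psi\ell^3,\qquad \psi'''\le\big(\tfrac{105}8\ell^3+C_N(1+\ell^2)\big)\psi.$$
Expanding $\int\psi\ell(v_x+\frac74\ell v)^2\ge0$ and integrating the cross term by parts gives the Hardy inequality
$$\int\psi\ell v_x^2\ge\frac{49}{16}\int\psi\ell^3v^2-\frac74\lambda^2y^2.$$
Since $\frac92\cdot\frac{49}{16}>\frac{105}8$, it follows that
$$\int(3\psi'v_x^2-\psi'''v^2)\ge3N\int\psi v_x^2-C_N\int\psi v^2-C\lambda^2y^2.$$
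Also $2|\mathsf cvv_x|\le3Nv_x^2+\mathsf c^2v^2/(3N)$. Fix $N$ so large that the absorption dominates the last term. Then \eqref{K0} with the weight $\psi$, together with \eqref{small}, gives
$$\frac d{dt}\int\psi v^2+c\int\psi v^{2\delta+2}\le C\int\psi v^2+C_B\lambda^2A^2M^{-\eps}.$$
We have $\lambda\int\psi\le2$. By Jensen's inequality, $X=\lambda\int\psi v^2$ therefore satisfies
$$X'+cX^{\delta+1}\le C+C_BA^{2\delta+2}M^{-\eps},\qquad X(0)\le2M^2.$$
Hence $X\le C_BA^2M^{-\eps}$, with a smaller $\eps$. As $\phi\le C\psi$, the estimate \eqref{E2} gives the required bound for $F_{L\lambda}$. Finally, \eqref{tr} and \eqref{small} give
\[|F_{L\lambda}-F|\le C(\lambda^2M+\lambda M^q)\le CM^{m-\eps}.\qedhere\]
\end{proof}

\section{Boundedness and Stabilization}\label{s3}

In this section $k=0$.

\begin{theorem}\label{bounded}
Assume one of the following:
\begin{enumerate}
\item[(i)] $(q,r)$ lies in region {\rm(I)};
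\item[(ii)] $(q,r)$ lies in region {\rm(II)} and $a>0$;
\item[(iii)] $(q,r)$ lies in region {\rm(III)}, $b>0$, and either $a>0$, or $r>2q-1$, or $r=2q-1$ and $b\ge\frac34qa^2$.
\end{enumerate}
Then for every $u_0\in\Y$ the solution of \eqref{pde}--\eqref{bc} is global, and $\sup_{t\ge0}\|u(t)\|_{H^1}<\infty$.
\end{theorem}

\begin{proof}
By \eqref{crit}, it suffices to show that $y$ is bounded. Suppose it is not, and fix $t_1\in(0,T_{\max})$. For large $M$, let $t_M>t_1$ be the first time at which $|y|=M$. We treat the case $y(t_M)=M$; the other sign is identical. All estimates below are applied on $[0,t_M]$, and $o(\cdot)$ refers to $M\to\infty$.

\step{1}{Case {\rm(i)}.} Let $A=\varrho M$, with $\varrho>0$ small and fixed. Since $q<q_c$ and $r<r_c$, the last two terms in \eqref{E1} are $o(\lambda A^2)$. Lemma \ref{interp} gives $M^2\le C\lambda^{-1}\E(t_M)\le C\varrho^2M^2$ for large $M$, with $C$ independent of $\varrho$. This is a contradiction.

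\step{2}{Case {\rm(ii)}.} Let $\lambda A=\varrho M^q$. In region (II) we have $M=o(A)$ and $M^r=o(\lambda^2A)$. Thus $\E\le C\lambda A^2$ for large $M$, and \eqref{E2} gives $|F_{L\lambda}(t_M)|\le C\lambda^2A$. Here $C$ is again independent of $\varrho$. For large $M$, both $y$ and $G_1(y)$ attain their maximum over $(-\infty,t_M]$ at $t_M$. So \eqref{tr} yields
$$L\lambda G_1(M)\le|F_{L\lambda}(t_M)|+|G_2(M)|\le C\lambda^2A=C\varrho\lambda M^q.$$
Since $G_1(M)\sim aM^q$, this is impossible for small $\varrho$.

\step{3}{Case {\rm(iii)}.} Proposition \ref{key} with $m=r$ gives
\begin{equation}\label{atmax}
(b+o(1))M^r\le-\big(D^{2/3}y+D^{1/3}G_1(y)\big)(t_M).
\end{equation}
If $a>0$ and $q>1$, the right side is nonpositive, a contradiction. In general, for $|s|\le M$,
$$|G_1(M)-G_1(s)|\le H\min\{M-s,\,2M/q\},$$
where $H=(|a|+o(1))qM^{q-1}$ if $q>1$, and $H=O(1)$ if $q=1$. The right side of \eqref{atmax} is therefore at most
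$$\frac{2M}q\int_0^\infty\big(d_{1/3}Hh^{-4/3}-d_{2/3}h^{-5/3}\big)_+dh=\frac{3d_{1/3}^2}{d_{2/3}}\cdot\frac{MH^2}q.$$
This is $O(M^{2q-1})$, which settles the case $r>2q-1$. The last case follows from
\[\frac{3d_{1/3}^2}{d_{2/3}}=\frac{\Gamma(1/3)}{2\Gamma(2/3)^2}=0.730\ldots<\frac34.\qedhere\]
\end{proof}

\begin{corollary}\label{stab}
Let $\delta\in\mathbb N$ and $u_0\in\Y$. Under any linear law, the solution is global and bounded in $H^1$. The same is true under \eqref{MSlaw} whenever $\nu,\alpha,\eta,\theta>0$. If in addition $\theta\ge\frac12$ and $\zeta=\nu-\frac\beta4(1-\gamma)^2>0$, then under \eqref{MSlaw} we have $\|u(t)\|\le e^{-\zeta t}\|u_0\|$ for all $t\ge0$.
\end{corollary}

\begin{proof}
Linear laws lie in region (I). The law \eqref{MSlaw} has $(q,r)=(2\delta+1,4\delta+1)$, which lies in region (III), and $a,b>0$. It also satisfies $\nu yg_1(y)\ge\frac{2\alpha}{\delta+2}|y|^{\delta+2}$. The decay follows, as in \cite{MS}, from \eqref{energy} and $\|u\|\le\|u_x\|$.
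\end{proof}

\begin{theorem}\label{cubic}
Let $\delta\in\{1,2\}$, $(q,r)=(3,5)$ and $b>a^2/2$. Then every solution of \eqref{pde}--\eqref{bc} with $u_0\in\Y$ is global.
\end{theorem}

\begin{proof}
Suppose that $T_{\max}<\infty$. In \eqref{K0} take $\phi=1$. We have $y_1^2-2yy_2\le C-cy^6$. After an integration by parts, the convection contributes at most $C(1+|y|^{\delta+2}+\int|v|^{\delta+2})$, which is absorbed by $y^6$ and $\int v^{2\delta+2}$. Hence $y^6\in L^1(0,T_{\max})$.

By \eqref{crit}, $y$ is unbounded. Take $t_1$ and $t_M$ as above. Since $5>r_c\max\{1,3/q_c\}$, Proposition \ref{key} gives $|F(t)|\le C(M^5+t^{-5/6})$ on $(0,t_M]$. By \eqref{volt} and Lemma \ref{frac},
$$|y(t_M)-y(t_M-h)|\le C(M^3h^{1/3}+M^5h^{2/3})\quad\text{for }0<h\le t_1/2.$$
So $|y|\ge M/2$ on an interval of length $cM^{-6}$. The integral of $y^6$ over these arbitrarily short intervals is bounded below, which contradicts integrability.
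\end{proof}

\section{Blow-up}\label{s4}

\begin{theorem}\label{blowup}
Assume one of the following.
\begin{enumerate}
\item[(A)] $m=\max\{r,2q-1\}>r_c$, and either $a_2<0$, or $a_1<0$ and $a_2\le\theta_*(q)a_1^2$. Here $a_1=a$ if $m=2q-1$ and $a_1=0$ otherwise, while $a_2=b$ if $m=r$ and $a_2=0$ otherwise.
\item[(B)] $(q,r)$ lies in region {\rm(III)}, $r<2q-1$, and $b<0<a$.
\end{enumerate}
Then there are $u_0\in\Y$ and $T_*,C_*\in(0,\infty)$ such that the solution of \eqref{pde}--\eqref{bc} exists on $[0,T_*)$ and
$$u(1,t)\sim C_*(T_*-t)^{-\sigma_*}\quad\text{as }t\uparrow T_*.$$
The exponent is $\sigma_*=\frac2{3(m-1)}$ in case {\rm(A)}, and $\sigma_*=\frac1{3(r-q)}$ in case {\rm(B)}.
\end{theorem}

In region (II) we have $r<2q-1$ and $2q-1>r_c$. So (A) and (B) cover the whole last column of the table in the introduction.

We place the blow-up time at $0$, and compare \eqref{volt} with a scale invariant model
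$$\mathcal V(z)=\sum_{j=0}^2a_jI^{j/3}z\sg{1+jn},\qquad a_0=1.$$
The parameters are as follows.
\begin{itemize}
\item In case (A), $a_1,a_2$ are as in the theorem, $n=(m-1)/2$ and $\vartheta=\frac23$.
\item In case (B), $a_1=ba^{-r/q}$, $a_2=0$, $n=r/q-1$, $\vartheta=\frac13$ and $m=r$.
\end{itemize}
In both cases $n>0$ and $m>r_c\max\{1,q/q_c\}$. In case (A), the last inequality follows from $q\le(m+1)/2$ and $2q_c=r_c+1$. Put $\sigma=1/(3n)$. On $(-\infty,0)$,
\begin{equation}\label{mellin}
I^{j/3}|t|^{-\zeta-j/3}=\frac{\Gamma(\zeta)}{\Gamma(\zeta+j/3)}|t|^{-\zeta}\qquad(\operatorname{Re}\zeta>0).
\end{equation}
Thus $z_*=Z^{1/n}|t|^{-\sigma}$ solves $\mathcal V(z_*)=0$ whenever $Z>0$ satisfies
$$1+a_1\frac{\Gamma(\sigma)}{\Gamma(\sigma+\frac13)}Z+a_2\frac{\Gamma(\sigma)}{\Gamma(\sigma+\frac23)}Z^2=0.$$
Our assumptions ensure that such a root exists; this is the origin of \eqref{thetastar}. Fix one root $Z$. The next lemma shows that an input acting only at early times can compensate any small later error.

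\begin{lemma}\label{shadow}
Given $\eps_1>0$, there are $\eps_2\in(0,\eps_1)$, $\tau,\varrho\in(0,\frac12)$ and $B$ such that the following holds for every $T>0$. Let $\mathcal K_T$ be the set of $e\in C([-2T,0))$ with
$$\|e\|_T=\sup|t|^{\sigma+\vartheta}|t/T|^{-\eps_2}|e(t)|\le\varrho.$$
There is a continuous map $e\mapsto k$ from $\mathcal K_T$ to $L^\infty(-2T,0)$, with $k=0$ on $(-\tau T,0)$ and $|k|\le B|t|^{-\sigma-\vartheta}$, such that
\begin{equation}\label{model}
\mathcal V(z)=I^\vartheta(k+e),\qquad z=0\ \text{ for }t\le-2T,
\end{equation}
has a continuous solution with $|z|\le2z_*$, and $z/z_*\to1$ as $t\uparrow0$.
\end{lemma}

\begin{proof}
By the scaling $z\mapsto T^{-\sigma}z(\cdot/T)$, we may take $T=1$.

\step{1}{The linearized operator.} Let $\mathcal Lw=\sum_ja_j(1+jn)I^{j/3}(z_*^{jn}w)$. By \eqref{mellin}, $\mathcal L$ multiplies $|t|^{-\zeta}$ by
$$\mathfrak m(\zeta)=\sum_{j=0}^2a_j(1+jn)Z^j\frac{\Gamma(\zeta)}{\Gamma(\zeta+j/3)}.$$
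This function is analytic in $\operatorname{Re}\zeta>0$ and tends to $1$ as $\zeta\to+\infty$, so it has countably many zeros. Choose $0<\eps_2<\min\{\eps_1,\sigma\}$ so that none lies on the line $\operatorname{Re}\zeta=\sigma-\eps_2$.

Let $\mathcal W$ be the space of continuous $w$ on $(-\infty,0)$ with $\|w\|_{\mathcal W}=\sup|t|^{\sigma-\eps_2}|w|<\infty$. Conjugate $\mathcal L$ by this weight and use $\log|t|$ as the variable. It becomes the identity plus convolution with an $L^1$ function, and its symbol is $\mathfrak m$ on the chosen line. By Wiener's lemma, $\mathcal L$ is invertible on $\mathcal W$.

\step{2}{Contraction.} Let $0\le\chi\le1$ be smooth, with $\chi=0$ for $t\le-2$ and $\chi=1$ for $t\ge-1$. We look for $z=\chi(z_*+w)$ with $\|w\|_{\mathcal W}\le\varrho_0$. We take $\varrho_0$ so small that $|w|\le z_*/2$ on $[-2,0)$. Write
\begin{gather*}
P_j=z_*^{1+jn}+(1+jn)z_*^{jn}w,\\
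Q_j=\chi^{1+jn}\big((z_*+w)^{1+jn}-P_j\big),\qquad R_j=(\chi^{1+jn}-1)P_j,
\end{gather*}
with $Q_j=0$ for $t\le-2$. Then $z^{1+jn}=P_j+Q_j+R_j$ and $Q_0=0$. Set
$$\mathcal Q(w)=\sum_ja_jI^{j/3}Q_j,\qquad \mathcal R(w)=\sum_{j\le3\vartheta}a_jD^{\vartheta-j/3}R_j.$$
Since $\mathcal V(z_*)=0$, we have in distributions
\begin{equation}\label{split}
D^\vartheta\mathcal V(z)=D^\vartheta\big(\mathcal Lw+\mathcal Q(w)\big)+\mathcal R(w).
\end{equation}
We solve
\begin{equation}\label{fix}
\mathcal Lw+\mathcal Q(w)=I^\vartheta\big(\mathbf 1_{(-\tau,0)}(e-\mathcal R(w))\big).
\end{equation}
By \eqref{mellin}, $\mathcal Q$ has Lipschitz constant at most $C\varrho_0$ on our ball of $\mathcal W$, and $\mathcal Q(0)=0$. Each $R_j$ is affine in $w$, bounded by $C(1+\|w\|_{\mathcal W})$, and supported in $t\le-1$. On $(-\frac12,0)$, therefore, $\mathcal R(w)$ is given by nonsingular integrals and obeys the same bound. Thus the right side of \eqref{fix} has norm at most $C(\varrho+\tau^{\sigma+\vartheta-\eps_2})$, and Lipschitz constant at most $C\tau^{\sigma+\vartheta-\eps_2}$ in $w$.

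Choosing first $\varrho_0$ and then $\tau,\varrho$ small, we obtain a contraction after applying $\mathcal L^{-1}$. Its fixed point $w$ is Lipschitz in $e$. Clearly $|z|\le2z_*$ and $z/z_*=1+O(|t|^{\eps_2})$.

\step{3}{The input.} For $t<-\tau$, equation \eqref{fix} expresses $w$ as a sum of $I^{1/3}$ and $I^{2/3}$ applied to locally Lipschitz functions of $(t,w)$. Three applications of Lemma \ref{frac} bound $w$ in $C^{5/6}[-3,-\frac12]$, uniformly in $e$. By interpolation, $w$ depends continuously on $e$ in $C^{3/4}[-3,-\frac12]$. Since $\vartheta<\frac34$, the function $\mathcal R(w)$ is bounded on $[-2,0)$ and depends continuously on $e$ in the supremum norm. Put
$$k=\mathbf 1_{(-2,-\tau)}(\mathcal R(w)-e).$$
By \eqref{split} and \eqref{fix}, $D^\vartheta\mathcal V(z)=k+e$. As $\mathcal V(z)$ vanishes for $t\le-2$, this is \eqref{model}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{blowup}]
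Let $y_*=z_*$ in case (A), and $y_*=(z_*/a)^{1/q}$ in case (B). In both cases $y_*$ is a multiple of $|t|^{-\sigma_*}$, and $y_*^m$ is a multiple of $|t|^{-\sigma-\vartheta}$.

\step{1}{Reduction to the model.} Let $T$ be small, and let $k$ be bounded with $|k|\le B|t|^{-\sigma-\vartheta}$. Solve \eqref{lin}--\eqref{nl} from the zero state at time $-2T$. We claim that there is a function $z$ satisfying \eqref{model} with an error $e=e[k]$, and that, as long as $|y|\le4y_*$,
\begin{equation}\label{err}
|e[k](t)|\le C_B|t|^{-\sigma-\vartheta+\eps_1}.
\end{equation}
Here $\eps_1>0$ is independent of $B$ and $T$, and $C_B$ is independent of $T$.

Fix $t$ and put $M=4y_*(t)$, which is large when $T$ is small. All norms below are taken on $(-\infty,t]$, and constants may depend on $B$. Since $y_*$ increases, $|y|\le M$ and $|y_2|\le CM^m$. Proposition \ref{key} gives $|F|\le CM^{m-\eps}$. By \eqref{volt} and Lemma \ref{frac}, $[y]_{2/3}$ is finite and
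$$[y]_{2/3}\le CM^{q-1}[y]_{1/3}+CM^m,\qquad [y]_{1/3}^2\le2M[y]_{2/3}.$$
Hence
\begin{equation}\label{hold}
[y]_{2/3}\le C(M^{2q-1}+M^m).
\end{equation}

In case (A), take $z=y$ and $\tilde G(s)=a_1s\sg{1+n}-G_1(s)$. By \eqref{volt}, equation \eqref{model} holds with
$$e[k]=F+\big(a_2y\sg{m}-G_2(y)\big)+D^{1/3}\tilde G(y).$$
The second term is $O(M^{m-\eps})$. Since $|\tilde G'|\le CM^{n-\eps}$ on $[-M,M]$, Lemma \ref{frac} and \eqref{hold} bound the third term by $CM^{n-\eps}M^{(1+m)/2}=CM^{m-\eps}$. This proves \eqref{err} in case (A).

In case (B), take $z=D^{1/3}y+G_1(y)$. By \eqref{volt}, $z=I^{1/3}(F-y_2)$. So $[z]_{1/3}\le CM^r$, and \eqref{model} holds with
$$e[k]=F+a_1z\sg{1+n}-G_2(y).$$
To compare $z$ with $G_1(y)$, let $h>0$ and $\varphi(s)=2M\min\{1,(t-s)/h\}$. The function $y-\varphi$ attains its maximum over $(-\infty,t]$ at some $s\in[t-h,t]$. At that point,
$$y(s)\ge y(t),\qquad D^{1/3}y(s)\ge D^{1/3}\varphi(s)\ge-CMh^{-1/3}.$$
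Since $a>0$, the function $G_1$ is increasing outside a bounded interval. Therefore
$$G_1(y(t))\le G_1(y(s))+C\le z(t)+C(M^rh^{1/3}+Mh^{-1/3}+1).$$
The same argument for $-y$ gives the opposite bound. Take $h^{2/3}=M^{1-r}$, and use $(r+1)/2<q$. We obtain
\begin{equation}\label{zy}
|z(t)-ay(t)\sg{q}|\le CM^{q-\eps}.
\end{equation}
Hence $a_1z\sg{1+n}=by\sg{r}+O(M^{r-\eps})$, and \eqref{err} follows.

\step{2}{A fixed point.} Apply Lemma \ref{shadow} with this $\eps_1$. It fixes $\eps_2,\tau,\varrho$ and $B$. For $e\in\mathcal K_T$, let $k$ be the corresponding input, and solve the PDE as in Step 1. Define
$$\mathcal N(t)=\sup_{s\le t}\frac{|y(s)|}{y_*(s)},\qquad \mathcal Se(t)=\min\{1,(4-\mathcal N(t))_+\}\,e[k](t),$$
with $\mathcal Se=0$ once $\mathcal N$ has reached $4$. By \eqref{crit}, the solution exists as long as $t<0$ and $\mathcal N$ stays bounded. So $\mathcal Se$ is a continuous function on $[-2T,0)$. By \eqref{err}, $\|\mathcal Se\|_T\le CT^{\eps_1}$. We fix $T$ so small that $\mathcal S$ maps $\mathcal K_T$ into itself.

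Let $t_1<0$. On the part of $[-2T,t_1]$ where $\mathcal N\le4$, the solutions are uniformly bounded in $H^1$ by \eqref{E1}. There the functions $F$, $y$, $\mathcal N$ and $e[k]$ are uniformly H\"older continuous, by Lemma \ref{trace}, \eqref{hold} and Lemma \ref{frac}. Since $\eps_2<\eps_1$, the contribution of $(t_1,0)$ to $\|\mathcal Se\|_T$ tends to zero uniformly as $t_1\uparrow0$. Thus $\mathcal S(\mathcal K_T)$ is relatively compact.

To see that $\mathcal S$ is continuous, let $e_i\to e$. Let $t_2$ be the smaller of $t_1$ and the first time at which $\mathcal N=5$ for $e$. By Theorem \ref{local}, the solutions converge in $C([-2T,t_2];H^1)$. Hence $y$, $\mathcal N$ and, by \eqref{Fform}, $F$ converge uniformly. The functions $y$ remain bounded in $C^{2/3}$, so the errors converge uniformly as well, by Lemma \ref{frac}. If $t_2<t_1$, then $\mathcal Se_i=\mathcal Se=0$ after $t_2$ for large $i$. This proves continuity, and Schauder's theorem gives $e\in\mathcal K_T$ with $\mathcal Se=e$.

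\step{3}{Conclusion.} As long as $\mathcal N\le3$, we have $e[k]=e$. The function $z$ of Step 1 and the function $z$ of Lemma \ref{shadow} then solve the same Volterra equation \eqref{model}. Its nonlinearities are locally Lipschitz, so the two functions coincide, and $|z|\le2z_*$.

In case (A) this gives $|y|\le2y_*$. In case (B), \eqref{zy} gives $|y|\le\frac52y_*$ if $T$ was chosen small enough. So $\mathcal N$ never reaches $3$, and the solution exists on $[-2T,0)$. Since $z/z_*\to1$, we get $y/y_*\to1$, using \eqref{zy} in case (B).

Finally, $k=0$ on $(-\tau T,0)$, so there $v$ solves the closed-loop system. Taking $u_0=e^{\kappa(x-1)}v(\cdot,-\tau T)$ and $T_*=\tau T/\mu$ completes the proof.
\end{proof}

\begin{corollary}\label{sharp}
Let $\delta\in\{1,2\}$ and $(q,r)=(3,5)$. All solutions of \eqref{pde}--\eqref{bc} with data in $\Y$ are global if and only if $a,b>0$ or $b>a^2/2$.
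\end{corollary}

\begin{proof}
The pair $(3,5)$ lies in region (III), and
$$\theta_*(3)=\frac{\Gamma(1/6)\Gamma(5/6)}{4\pi}=\frac12.$$
Combine Theorems \ref{bounded}, \ref{cubic} and \ref{blowup}.
\end{proof}

\begin{corollary}\label{diss}
Let $\zeta=\nu-\frac\beta4(1-\gamma)^2>0$ and $\theta>\frac12$. Let $q>q_c$ be an odd integer with $\theta_*(q)\ge\theta$; all large odd integers qualify. For sufficiently large $\eta>0$, the polynomial law
$$g_1(s)=-\eta(s+s^q),\qquad s\,g_2(s)=\theta g_1(s)^2$$
has both of the following properties. Every solution satisfies $\|u(t)\|\le e^{-\zeta t}\|u_0\|$ throughout its interval of existence. Some solution with $u_0\in\Y$ satisfies $u(1,t)\to\infty$ in finite time.
\end{corollary}

\begin{proof}
We have $|yg_1(y)|\le g_1(y)^2/\eta$. Since $2q>\delta+2$, we also have $|y|^{\delta+2}\le g_1(y)^2/\eta^2$. For large $\eta$, the term $-\mu(\theta-\frac12)g_1(y)^2$ therefore dominates the other boundary terms in \eqref{energy}, and the decay follows. Moreover $r=2q-1>r_c$, $a=-\eta$ and $b=\theta a^2\le\theta_*(q)a^2$. So Theorem \ref{blowup}(A) applies.
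\end{proof}

\appendix
\section{Some Useful Inequalities}\label{app}

\begin{lemma}\label{interp}
With the notation of Section \ref{s2}, for $v\in H^2(0,1)$, $\lambda\ge1$ and $\epsilon>0$,
$$\lambda\max_x\phi v^2\le C\E,\qquad \lambda^3\E+\lambda^2\max_x\phi(v_x^2+\lambda^2v^2)\le\epsilon\D+C_\epsilon\lambda^4A^2.$$
\end{lemma}

\begin{proof}
Divide $[0,1]$ into intervals whose lengths lie between $1/(2\lambda)$ and $1/\lambda$. On each of them $\phi$ is comparable to a constant. The rescaled Sobolev and interpolation inequalities give the first estimate. They also bound the left side of the second by $\epsilon\lambda\int\phi v_{xx}^2+C_\epsilon\lambda^5\int\phi v^2$. Now use $\int\phi\le1/\lambda$ and, for $\epsilon'$ sufficiently small,
\[\lambda^3v^2=A^{2\delta}v^2\le\epsilon'v^{2\delta+2}+C_{\epsilon'}\lambda^3A^2.\qedhere\]
\end{proof}

The following facts are classical; see \cite{SKM}. We write $[z]_\varsigma$ for the H\"older seminorm on a half-line $(-\infty,t]$, with $[z]_0=\|z\|_\infty$.

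\begin{lemma}\label{frac}
Let $\vartheta>0$, $\varsigma\ge0$ and $\vartheta+\varsigma<1$. If $I^\vartheta z$ converges absolutely, then $[I^\vartheta z]_{\vartheta+\varsigma}\le C[z]_\varsigma$. The corresponding gain of $\vartheta$ in local regularity also holds. Moreover, for bounded $z$,
$$\|D^{1/3}z\|_\infty\le C\|z\|_\infty^{1/2}[z]_{2/3}^{1/2},\qquad [D^{1/3}z]_{1/3}\le C[z]_{2/3}.$$
\end{lemma}

\begin{proof}
The kernel $j_h(s)=s^{\vartheta-1}-(s-h)_+^{\vartheta-1}$ has integral zero on $(0,\infty)$, and $\int s^\varsigma|j_h|\,ds=Ch^{\vartheta+\varsigma}$. The first estimate follows from
$$\Gamma(\vartheta)\big(I^\vartheta z(t')-I^\vartheta z(t'-h)\big)=\int_0^\infty\big(z(t'-s)-z(t')\big)j_h(s)\,ds.$$
For the local statement, cut $z$ off and note that the distant past contributes a smooth function. For the second estimate, split the integral defining $D^{1/3}$ at $h_0$, where $h_0^{2/3}=\|z\|_\infty/[z]_{2/3}$. For the third, bound the double difference of $z$ with steps $h,h'$ by $2[z]_{2/3}\min\{h,h'\}^{2/3}$.
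\end{proof}

\begin{thebibliography}{99}
\bibitem{AT} R. Adami and A. Teta, A class of nonlinear Schr\"odinger equations with concentrated nonlinearity, \emph{J. Funct. Anal.} 180 (2001).
\bibitem{BK} A. Balogh and M. Krsti\'c, Boundary control of the Korteweg-de Vries-Burgers equation: further results on stabilization and well-posedness, with numerical demonstration, \emph{IEEE Trans. Automat. Control} 45 (2000).
\bibitem{CSZ} R. A. Capistrano-Filho, S.-M. Sun and B.-Y. Zhang, General boundary value problems of the Korteweg-de Vries equation on a bounded domain, \emph{Math. Control Relat. Fields} 8 (2018); arXiv:1703.08154.
\bibitem{CFQ} M. Chipot, M. Fila and P. Quittner, Stationary solutions, blow up and convergence to stationary solutions for semilinear parabolic equations with nonlinear boundary conditions, \emph{Acta Math. Univ. Comenian.} 60 (1991).
\bibitem{CK} J. Colliander and C. Kenig, The generalized Korteweg-de Vries equation on the half line, \emph{Comm. Partial Differential Equations} 27 (2002).
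\bibitem{HL} J. Holmer and C. Liu, Blow-up for the 1D nonlinear Schr\"odinger equation with point nonlinearity II: supercritical blow-up profiles, \emph{Commun. Pure Appl. Anal.} 20 (2021).
\bibitem{KO} V. K. Kalantarov and T. \"Ozsar{\i}, Qualitative properties of solutions for nonlinear Schr\"odinger equations with nonlinear boundary conditions on the half-line, \emph{J. Math. Phys.} 57 (2016).
\bibitem{K} T. Kato, On the Cauchy problem for the (generalized) Korteweg-de Vries equation, in \emph{Studies in Applied Mathematics}, Adv. Math. Suppl. Stud. 8, Academic Press, 1983.
\bibitem{KRZ} E. Kramer, I. Rivas and B.-Y. Zhang, Well-posedness of a class of non-homogeneous boundary value problems of the Korteweg-de Vries equation on a finite domain, \emph{ESAIM Control Optim. Calc. Var.} 19 (2013); numbering as in arXiv:1012.1057.
\bibitem{LK} W.-J. Liu and M. Krsti\'c, Global boundary stabilization of the Korteweg-de Vries-Burgers equation, \emph{Comput. Appl. Math.} 21 (2002).
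\bibitem{MS} M. T. Mohan and S. L. Raghudev Ram Singh, Boundary control of generalized Korteweg-de Vries-Burgers-Huxley equation: well-posedness, stabilization and numerical studies, arXiv:2402.02776.
\bibitem{P} S. I. Pokhozhaev, On the nonexistence of global solutions for some initial-boundary value problems for the Korteweg-de Vries equation, \emph{Differ. Equ.} 47 (2011).
\bibitem{RT} A. Rodr\'iguez-Bernal and A. Tajdine, Nonlinear balance for reaction-diffusion equations under nonlinear boundary conditions: dissipativity and blow-up, \emph{J. Differential Equations} 169 (2001).
\bibitem{SKM} S. G. Samko, A. A. Kilbas and O. I. Marichev, \emph{Fractional Integrals and Derivatives}, Gordon and Breach, 1993.
\end{thebibliography}

\end{document}
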